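# Integral Quadratic Constraints: A Least-Squares Proof of the Worst-Case Trajectory Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Scoy and Lessard attached a spectral radius to a discrete-time linear system under finitely many integral quadratic constraints (IQCs). Their main theorem gives a trajectory that obeys the IQCs and does not converge to the origin, provided that this radius is one, the input matrix has full column rank, and a technical condition holds. We prove this theorem, with no added hypothesis, from one telescoping identity. The trajectory is built from matrices supplied by an existence lemma, which we show is false as printed. We prove the lemma, without semidefinite programming duality, under the assumption implicit in its original proof. That assumption holds whenever the spectral radius is one and its defining infimum is attained. Both proofs work by examining the residual of a least-squares problem.

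## 1 Introduction

Let $F$ be an orthogonal matrix, and consider the lossless system

$$w_{k+1}=Fw_k,\qquad w_0=v\in\mathbb R^d. \tag{1}$$

Every quadratic function of $w_k$ is a linear function of $w_kw_k^{\mathsf T}$, and this matrix evolves by $R\mapsto FRF^{\mathsf T}$. The first $N$ iterates of $R$ are easy to add up in two cases.

- If $R$ commutes with $F$, then the sum is $NR$.
- If $R=S-FSF^{\mathsf T}$, then the sum telescopes and stays bounded.

Least squares splits $vv^{\mathsf T}$ into one matrix of each kind. We use this splitting to simplify the proof of the main result of Van Scoy and Lessard [10, Theorem 2], whose worst-case trajectories are linear images of (1).

**Main contributions.** The argument in [10] passes through five lemmas. Ours has one lemma and uses only linear algebra and elementary calculus.

- We prove the worst-case trajectory theorem at full strength, under the original technical condition (Theorem 2). In [10], the IQCs are checked by estimating a double sum of geometric series, and non-convergence requires a separate recurrence lemma for orthogonal matrices. Here one identity gives both conclusions.
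- We obtain the matrices that generate the trajectory from one directional derivative, in place of a primal–dual pair of semidefinite programs and strong duality (Lemma 1). Besides spectral radius one and an input matrix of full column rank, this step needs assumption (6), which the proof in [10] uses implicitly. A two-state example shows that [10, Lemma 1] is false without it.

**Literature review.** The IQC framework is developed in [6], and the lossless S-procedure behind its exactness for several constraints is in [7]. The problem setup, the technical condition, and the trajectory studied here all come from [10]. We know of no other proof of its main theorem.

Passing from a semidefinite matrix to a unitary one by factorization is an idea from Rantzer's proof of the Kalman–Yakubovich–Popov lemma [8]. It is used in [10], and we keep it. Related constructions of worst-case inputs appear in [12, 13]. The alternative underlying Lemma 1 is of a standard type; see [1] for a treatment by duality and [9, Theorem 2] for one by separation.

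Our two tools are classical. Reading a certificate of infeasibility off a least-squares residual is a known route to the theorems of Farkas and Gordan [2, 3]. The splitting into invariant and telescoping parts is the usual proof of von Neumann's mean ergodic theorem, commonly attributed to F. Riesz; see [4, Chapter 8]. Our contribution is their application to this theorem, along with the correction of the lemma.

**Notation.** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle R,S\rangle=\operatorname{tr}(RS)$ and semidefinite order $\succeq$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A star denotes an adjoint or conjugate transpose.

## 2 Problem setup

Fix $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and a finite family $\mathcal M=\{M_i\}_{i\in\mathcal I}$ in $\mathbb S^{n+m}$. A trajectory is a solution of

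$$x_{k+1}=Ax_k+Bu_k,\qquad k\ge0, \tag{2}$$

and we write $z_k=\begin{bmatrix}x_k\\u_k\end{bmatrix}$. The following definitions are those of [10].

**Definition (IQC).** A trajectory *satisfies the IQCs* if, for some $\beta\in\mathbb R$,

$$\sum_{k=0}^{N-1}z_k^{\mathsf T}M_iz_k\ge\beta\qquad\text{for all }N\ge1\text{ and }i\in\mathcal I. \tag{3}$$

**Definition (Robust stability).** The system is *robustly asymptotically stable* if $x_k\to0$ along every trajectory satisfying (3). It is *robustly bounded* if $x_k$ is bounded along every such trajectory.

The Lyapunov operator and its adjoint are

$$\mathcal L(P)=[A\ \ B]^{\mathsf T}P\,[A\ \ B]-[I\ \ 0]^{\mathsf T}P\,[I\ \ 0],$$

$$\mathcal L^*(Q)=[A\ \ B]\,Q\,[A\ \ B]^{\mathsf T}-[I\ \ 0]\,Q\,[I\ \ 0]^{\mathsf T}.$$

We abbreviate $\mathcal G(P,\lambda)=\mathcal L(P)+\sum_i\lambda_iM_i$, which is linear in $(P,\lambda)$.

**Definition (Spectral radius).** The number $\rho(A,B,\mathcal M)$ is the infimum of all $\rho>0$ for which some $P\succ0$ and $\lambda_i\ge0$ satisfy

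$$\mathcal G(P,\lambda)+(1-\rho^2)\begin{bmatrix}P&0\\0&0\end{bmatrix}\preceq0. \tag{4}$$

## 3 Robust stability

For completeness, we begin with the stability half of [10]. The proof is the standard dissipation argument [5, 11].

**Theorem 1 (Robust stability [10, Theorem 1]).**

**(a)** If $\rho(A,B,\mathcal M)<1$, then the system is robustly asymptotically stable.

**(b)** If $\rho(A,B,\mathcal M)\le1$ and the infimum is attained, then the system is robustly bounded.

**Proof.** Take a solution $(\rho,P,\lambda)$ of (4), with $\rho<1$ in case (a) and $\rho\le1$ in case (b). Evaluate (4) at $z_k$, sum over $k<N$, and use (3):

$$x_N^{\mathsf T}Px_N+(1-\rho^2)\sum_{k=0}^{N-1}x_k^{\mathsf T}Px_k\le x_0^{\mathsf T}Px_0-\beta\sum_i\lambda_i.$$

As $P\succ0$, the state is bounded, and it is square summable when $\rho<1$. ∎

## 4 Worst-case trajectories

Call $(X,U,F)\in\mathbb R^{n\times d}\times\mathbb R^{m\times d}\times\mathbb R^{d\times d}$ a *generating tuple* if $X\ne0$, $F$ is orthogonal, and, with $Z=\begin{bmatrix}X\\U\end{bmatrix}$,

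$$AX+BU=XF, \tag{5a}$$

$$\operatorname{tr}(Z^{\mathsf T}M_iZ)\ge0\qquad\text{for all }i\in\mathcal I. \tag{5b}$$

These are the tuples of [10, Lemma 1]. The results of this section are proved in Appendix A.

**Lemma 1.** Let $B$ have full column rank and $\rho(A,B,\mathcal M)=1$. Assume that the infimum is attained or, more generally, that

$$\text{for each }\varepsilon>0\text{ there are }P_0\succeq I\text{ and }\mu_i\ge0\text{ with }\mathcal G(P_0,\mu)\preceq\varepsilon I. \tag{6}$$

Then a generating tuple exists.

Attainment implies (6) because a solution of (4) at $\rho=1$ can be scaled until $P\succeq I$.

**Technical condition.** Given a generating tuple, let $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_r}$ be the distinct eigenvalues of $F$. Let $\Pi_1,\dots,\Pi_r$ be the orthogonal projectors onto the corresponding eigenspaces in $\mathbb C^d$, so that $\sum_j\Pi_j=I$. The condition on a vector $v\in\mathbb R^d$ is that $Xv\neq0$ and

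$$\sum_{j=1}^r(\Pi_jv)^*Z^{\mathsf T}M_iZ\,(\Pi_jv)\ge0\qquad\text{for all }i\in\mathcal I. \tag{7}$$

This is condition (10) of [10], where $\Pi_j$ is written $W_jW_j^*$.

**Theorem 2 (Worst-case trajectory [10, Theorem 2]).** Let $v$ satisfy the technical condition for a generating tuple $(X,U,F)$. Then

$$x_k=XF^kv,\qquad u_k=UF^kv \tag{8}$$

satisfies (2) and (3), and

$$\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\|x_k\|^2=\sum_{j=1}^r\|X\Pi_jv\|^2>0. \tag{9}$$

In particular $x_k\not\to0$, so the system is not robustly asymptotically stable.

**Remark.** The theorem in [10] also takes the tuple and the vector $v$ as given. Its other hypotheses, full column rank of $B$ and $\rho(A,B,\mathcal M)=1$, serve only to invoke the existence lemma. Theorem 2 therefore contains the original statement, and it does not depend on (6).

### 4.1 Comments on the existence lemma

Attainment is supposed in the discussion preceding [10, Lemma 1], but it is not a hypothesis of that lemma. The proof of [10, Lemma 3] asserts that $\rho(A,B,\mathcal M)=1$ forces the value

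$$p_\star=\inf\{s:\ \mathcal G(P,\lambda)\preceq sI,\ P\succeq I,\ \lambda_i\ge0\}$$

to be zero. Assumption (6) says exactly that $p_\star\le0$, so Lemma 1 covers every case in which that assertion is true. Without (6), the conclusion itself can fail.

**Example.** Take

$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad M_1=\operatorname{diag}(1,0,-1),\quad M_2=\operatorname{diag}(-1,-1,1).$$

For $\rho>1$, the choice $P=\operatorname{diag}\big((\rho^2-1)^{-1},1\big)$ and $\lambda=(1,0)$ makes the left side of (4) equal to $\operatorname{diag}(0,-\rho^2,0)\preceq0$.

Conversely, both IQC forms vanish at the vectors $(1,0,\pm1)$. Evaluating (4) at these two vectors and averaging gives $(1-\rho^2)P_{11}+P_{22}\le0$, which is impossible for $\rho\le1$ and $P\succ0$. Thus $\rho(A,B,\mathcal M)=1$, and $B$ has full column rank.

Now suppose (5a) and (5b) hold with $F$ orthogonal, and let $X_1,X_2$ be the rows of $X$. By (5a), $U=X_2F$, so $\|U\|=\|X_2\|$. The inequalities (5b) become

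$$\|X_1\|^2-\|X_2\|^2\ge0,\qquad-\|X_1\|^2\ge0.$$

They force $X=0$. Hence there is no generating tuple for any $d$.

### 4.2 Comments on the technical condition

The conclusion of [10] asks whether the technical condition is necessary for the construction. For trajectories of the form (8), the identity that proves Theorem 2 shows that it is. We make no claim about other trajectories.

**Proposition 1.** Let $(X,U,F)$ be a generating tuple and $v\in\mathbb R^d$. If (8) satisfies the IQCs and $x_\ell\ne0$ for some $\ell$, then $F^\ell v$ satisfies the technical condition.

## 5 Conclusion

The construction of [10] reduces to two least-squares problems. Under the hypotheses of Lemma 1, the residual of the first vanishes, and its minimizer factors into a generating tuple. The residual of the second is the time average of $w_kw_k^{\mathsf T}$ along (1). Under the technical condition, it certifies both the IQCs and the failure of convergence.

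## Appendix A — Proofs

**Proof of Lemma 1.** Let $Q$ minimize the continuously differentiable function

$$f(Q)=\|\mathcal L^*(Q)\|^2+\sum_i\big(\min\{0,\langle Q,M_i\rangle\}\big)^2$$

over the compact convex set $\{Q\in\mathbb S^{n+m}:Q\succeq0,\ \operatorname{tr}Q=1\}$. Define the residuals

$$P=-\mathcal L^*(Q),\qquad\lambda_i=-\min\{0,\langle Q,M_i\rangle\}\ge0.$$

Then $\nabla f(Q)=-2\,\mathcal G(P,\lambda)$ and $\langle\mathcal G(P,\lambda),Q\rangle=-f(Q)$. For every unit vector $z$, the derivative of $f$ at $Q$ in the feasible direction $zz^{\mathsf T}-Q$ is nonnegative. This says that

$$\mathcal G(P,\lambda)\preceq-f(Q)\,I.$$

Suppose $f(Q)>0$. Fix $t>\|P\|$, and take $(P_0,\mu)$ from (6) with $\varepsilon<f(Q)/t$. Then

$$P+tP_0\succ0\qquad\text{and}\qquad\mathcal G(P+tP_0,\ \lambda+t\mu)\prec0.$$

By strictness, this pair satisfies (4) for some $\rho<1$, a contradiction. Hence $f(Q)=0$.

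Write $Q=ZZ^{\mathsf T}$ with $Z=\begin{bmatrix}X\\U\end{bmatrix}\in\mathbb R^{(n+m)\times d}$, and set $Y=AX+BU$. The equation $f(Q)=0$ gives (5b) and $YY^{\mathsf T}=XX^{\mathsf T}$. Thus $\|X^{\mathsf T}a\|=\|Y^{\mathsf T}a\|$ for all $a\in\mathbb R^n$, so $X^{\mathsf T}a\mapsto Y^{\mathsf T}a$ is a well-defined linear isometry between subspaces of $\mathbb R^d$. Extend it to an orthogonal matrix $F^{\mathsf T}$ by completing orthonormal bases. Then $Y=XF$, which is (5a).

Finally, $X=0$ would give $BU=0$ and hence $U=0$, contrary to $\operatorname{tr}Q=1$. ∎

**Proof of Theorem 2.** Multiplying (5a) by $F^kv$ gives (2).

Choose $S\in\mathbb S^d$ to minimize the norm of the residual $V$ in

$$vv^{\mathsf T}=V+S-FSF^{\mathsf T}. \tag{10}$$

The normal equation of this linear least-squares problem is $V-F^{\mathsf T}VF=0$. So $V$ commutes with $F$ and preserves its eigenspaces. Since $\Pi_jF=e^{\mathrm i\theta_j}\Pi_j$, we also have $\Pi_j(S-FSF^{\mathsf T})\Pi_j=0$. Therefore

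$$V=\sum_j\Pi_jV\Pi_j=\sum_j(\Pi_jv)(\Pi_jv)^*.$$

Conjugate (10) by $F^k$ and sum over $k<N$:

$$\sum_{k=0}^{N-1}(F^kv)(F^kv)^{\mathsf T}=NV+S-F^NSF^{-N}.$$

Each of the last two terms has norm $\|S\|$. Taking the inner product with any $H\in\mathbb S^d$ gives

$$\sum_{k=0}^{N-1}(F^kv)^{\mathsf T}H(F^kv)=N\sum_{j=1}^r(\Pi_jv)^*H(\Pi_jv)+O(1), \tag{11}$$

where the error is at most $2\|S\|\|H\|$ in absolute value for all $N$.

For $H=Z^{\mathsf T}M_iZ$, the coefficient of $N$ is nonnegative by (7). As $\mathcal I$ is finite, this proves (3).

For $H=X^{\mathsf T}X$, the coefficient is $\sum_j\|X\Pi_jv\|^2$, which is positive because $\sum_jX\Pi_jv=Xv\ne0$. This proves (9). ∎

**Proof of Proposition 1.** The derivation of (11) applies to every $v\in\mathbb R^d$. If (3) holds, then the coefficient of $N$ for $H=Z^{\mathsf T}M_iZ$ cannot be negative, so (7) holds. Replacing $v$ by $F^\ell v$ multiplies each $\Pi_jv$ by a scalar of modulus one, which leaves (7) unchanged. Moreover, $XF^\ell v=x_\ell\ne0$. ∎
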